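# Nested Lower Linear Envelope Potentials in Binary Markov Random Fields: Almost-Linear Inference and Exact Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gould showed that a binary Markov random field with weighted lower linear envelope potentials can be minimized exactly in polynomial time. We allow envelopes to be applied to sums of other envelopes, in trees of any depth $d$ whose variables overlap freely. For a model of size $N$ with integer data bounded by $U$, we find an exact minimizer deterministically in time $N^{1+o(1)}(d\log U)^{O(1)}$. A single exact graph construction for such a potential can need $2^d$ arcs. If sub-expressions may be shared, the orthogonal vectors hypothesis excludes truly subquadratic time. We also show that max-margin learning of an envelope with free break-points can be solved to global optimality in polynomial time when the largest slope is regularized.

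**Index Terms**—higher-order MRFs, lower linear envelope potentials, deep submodular functions, graph cuts, max-margin learning

## 1 Introduction

A weighted lower linear envelope potential applies a concave piecewise linear function to a non-negative weighted sum of binary variables. Gould [11, Theorem 3.8] proved that submodular energies containing such potentials can be minimized in polynomial time. His graph has about $K|c|$ arcs for a clique $c$ with $K$ linear functions.

Many preferences are hierarchical. The cost of mislabeled pixels may saturate within a superpixel, and the total over superpixels may saturate again within an object. Expressing this requires envelopes of envelopes. The energy is still submodular, but the standard methods become expensive. Expanding $d$ levels into one graph gives $NK^{O(d)}$ arcs, and general submodular minimization evaluates the whole model many times.

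In this paper we minimize these energies in time almost linear in their size and polynomial in their depth (Theorem 3.9). The running time is $N^{1+o(1)}$ whenever the depth and the bit length are $N^{o(1)}$, whatever the clique sizes and the numbers of linear functions.

The main idea is to label each node of a tree by the product of the slopes active above it. This gives a submodular pairwise model, but with exponentially many labels. After reparameterization around a dual solution, the cost of a subtree is a non-negative piecewise affine function of its label. Its break-points are few, and they are *the same for every assignment*. We can therefore merge the labels into a small number of intervals while preserving the residual energy up to a constant factor. Each maximum flow in the merged model removes a constant fraction of the duality gap.

We then strengthen Gould's learning result [11, Theorem 4.1]. It uses equally spaced break-points, and its bound on the time to reach an exact optimum is exponential. He notes that freeing the break-points leads to a non-convex latent-variable problem. With a regularizer that does not depend on a grid, we optimize over all envelopes exactly and in polynomial time (Theorem 4.2).

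## 2 Related Work

Lower linear envelope potentials are due to Kohli and Kumar [13]. Sums of single-level concave terms have also been minimized by smoothing [21] and by submodular flows [14]. Veldt et al. [23] give sparse graphs that solve the cardinality-based case approximately. Their exact graphs are quadratic in the clique size.

Nested concave functions were introduced as *deep submodular functions* by Dolhansky and Bilmes [7]. Bilmes and Bai [6] proved that the class grows strictly with depth. Our potentials are the piecewise linear, tree-structured members of this class. We know of no earlier algorithm for sums of them that is both almost linear in size and polynomial in depth. The general method of Lee et al. [17], for example, makes about $n^2$ evaluations on $n$ variables, up to logarithmic factors.

The closest algorithm is that of Axiotis et al. [5], from whom we take the outer loop: approximate the residual functions by cuts, solve a flow problem, and repeat. Their overhead is polynomial in the largest clique size. Our main technical contribution is a constant-factor approximation of nearly linear size for nested potentials. Encoding ordered labels by threshold variables is due to Ishikawa [12] and Schlesinger and Flach [20], and Ajanthan et al. [3] reduce its memory use. For flows we use the theorem of van den Brand et al. [22]: an integral maximum flow in a graph with $m$ arcs and polynomially bounded integer capacities can be found deterministically in time $m^{1+o(1)}$. Capacity scaling [9] handles $b$-bit capacities with $O(b)$ such calls.

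Free break-points have been learned with latent structural SVMs [18], which do not guarantee a global optimum. Our convex reformulation keeps one supporting line per observation. This device is classical in revealed preference theory [1] and concave regression [2].

## 3 Nested Lower Linear Envelope MRFs

We define the model, develop the inference algorithm, and then examine two limits on what can be done.

### 3.1 Higher-order MRFs

An *envelope* is a function $g(t)=\min_k\{a_kt+b_k\}$. It is *monotone* if every $a_k\ge0$. We store it with sorted slopes and with redundant lines removed.

**Definition 3.1 (Nested potential).** Take a rooted tree with a weight $w_v\ge0$ at each node, a monotone envelope $g_v$ at each internal node, and a bit $s_u$ at each leaf. Define

$$f_u=w_us_u\ \text{ at leaves},\qquad h_v=\sum_{u\in \mathrm{ch}(v)}f_u,\quad f_v=w_v\,g_v(h_v)\ \text{ at internal nodes}.\tag{1}$$

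Each leaf names a variable $i(u)$, and repetitions are allowed. A *nested potential* $\psi(\boldsymbol y)$ is the value at the root when either $s_u=y_{i(u)}$ for all leaves or $s_u=1-y_{i(u)}$ for all leaves. Its *depth* is the height of the tree.

We minimize

$$E(\boldsymbol y)=E^0(\boldsymbol y)+\sum_{c\in\mathcal C}\psi_c(\boldsymbol y),\qquad \boldsymbol y\in\{0,1\}^n,\tag{2}$$

where $E^0$ consists of unary and submodular pairwise terms, and the $\psi_c$ are nested potentials of depth at most $d\ge1$. The potentials of [11] have depth one, since any envelope is a monotone envelope plus a linear function that can be moved into $E^0$.

The *size* $N$ counts variables, pairwise terms, tree nodes and linear functions. An envelope used at several nodes is counted once. All data are integers of absolute value at most $U\ge2$, and we write

$$\ell=d\log_2(NU).$$

Rational data with common denominator $q$ reduce to this case. Multiply $E^0$ by $q^{2d+1}$, and multiply the output of each node at distance $j$ from its root by $q^{2(d-j)+1}$. The size grows by a factor of at most $d$, and the bit length becomes $O(d\log(qU))$.

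From now on we absorb $w_v$ into $g_v$, so slopes are at most $U^2$. We fix an integer $D=2^{O(\ell)}$ that bounds $|E^0|$, every $|h_v|$ and $\sum_v|f_v|$, for all values of the variables and leaf bits.

A function $r$ of two ordered arguments is *submodular* if
$$r(\alpha,\beta)+r(\alpha',\beta')\le r(\alpha,\beta')+r(\alpha',\beta)\qquad\text{for all }\alpha\le\alpha',\ \beta\le\beta'.$$

**Definition 3.2 (Cut form).** A *cut form* is a sum of terms $\kappa\,z(1-z')$, where $\kappa\in[0,\infty]$ and each of $z,z'$ is a binary variable or one of the constants $0,1$.

Each term is an arc $z\to z'$ of capacity $\kappa$, with source $1$ and sink $0$. Every submodular pairwise binary energy is a cut form plus a constant. Since $z(1-z')=\bar z'(1-\bar z)$, a cut form is also a cut form in the complements of all its variables.

### 3.2 Exact Inference

Treat the leaf bits of all trees as independent variables $\boldsymbol s$, and let $\boldsymbol s(\boldsymbol y)_u=y_{i(u)}$. Let $F(\boldsymbol s)$ be the sum of the root values, where trees of the complemented kind are fed $1-s_u$. Then $E(\boldsymbol y)=E^0(\boldsymbol y)+F(\boldsymbol s(\boldsymbol y))$.

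For a vector $\boldsymbol x$ indexed by the leaves, put

$$\mu(\boldsymbol x)=\min_{\boldsymbol s}\{F(\boldsymbol s)-\boldsymbol x\cdot\boldsymbol s\},\qquad R(\boldsymbol s)=F(\boldsymbol s)-\boldsymbol x\cdot\boldsymbol s-\mu(\boldsymbol x).$$

Our first goal is to approximate the *residual* $R\ge0$ by a small cut form. It splits over the trees, so until Proposition 3.8 we consider one uncomplemented tree.

Throughout, $\delta<1$ is a power of two with $\log(1/\delta)=O(\ell)$, to be fixed later. The entries of $\boldsymbol x$ are multiples of $\delta$ in $[-4D,4D]$.

Let $n_v$ be the number of leaves in the subtree of $v$, and let $\boldsymbol x_v$ be the restriction of $\boldsymbol x$ to them. For $\alpha,\beta\ge0$ define

$$M_v(\alpha)=\min_{\boldsymbol s}\{\alpha f_v(\boldsymbol s)-\boldsymbol x_v\cdot\boldsymbol s\},\qquad H_v(\beta)=\sum_{u\in\mathrm{ch}(v)}M_u(\beta)=\min_{\boldsymbol s}\{\beta h_v(\boldsymbol s)-\boldsymbol x_v\cdot\boldsymbol s\},$$

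$$A_v(\alpha;\boldsymbol s)=\alpha f_v(\boldsymbol s)-\boldsymbol x_v\cdot\boldsymbol s-M_v(\alpha)\ \ge 0.\tag{3}$$

The residual of the tree is $A_{\rm root}(1;\boldsymbol s)$. The break-points of $A_v(\cdot\,;\boldsymbol s)$ are those of $M_v$, so they do not depend on $\boldsymbol s$.

**Proposition 3.3.** $M_v$ has at most $n_v$ break-points in $(0,\infty)$, each a rational of $O(\ell)$ bits. It can be computed from the functions $M_u$ of the children in $O(n_v\log N)$ arithmetic operations.

*Proof:* At a leaf, $M_u(\alpha)=\min\{0,\alpha w_u-x_u\}$. At an internal node, induction shows that $H_v$ has at most $n_v$ break-points. Hence $H_v(\beta)=\min_j\{\beta t_j-\xi_j\}$ for $\beta\ge0$, with at most $n_v+1$ pairs $(t_j,\xi_j)$, each of the form $(h_v(\boldsymbol s),\boldsymbol x_v\cdot\boldsymbol s)$. Since $\alpha,a_k\ge0$,

$$M_v(\alpha)=\min_k\{\alpha b_k+H_v(\alpha a_k)\}=\min_j\{\alpha g_v(t_j)-\xi_j\}.$$

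This is the lower envelope of at most $n_v+1$ lines with $O(\ell)$-bit coefficients. Sorting gives both $H_v$ and this envelope, and each $g_v(t_j)$ takes one binary search. □

For a node at distance $j$ from the root, let $\alpha$ range over $[0,U^{2j}]$ and $\beta$ over $[0,U^{2j+2}]$. At an internal node define

$$P_v(\alpha,\beta)=\max_{|t|\le D}\{\alpha g_v(t)-\beta t\},\qquad r_v(\alpha,\beta)=P_v(\alpha,\beta)+H_v(\beta)-M_v(\alpha).$$

These terms express the residual as a pairwise model with continuous labels.

**Proposition 3.4.** The function $r_v$ is non-negative and submodular, and

$$A_v(\alpha;\boldsymbol s)=\min_\beta\Big\{r_v(\alpha,\beta)+\sum_{u\in\mathrm{ch}(v)}A_u(\beta;\boldsymbol s)\Big\}.\tag{4}$$

*Proof:* For $|t|\le D$ we have $P_v(\alpha,\beta)+\beta t\ge\alpha g_v(t)$. If line $k$ is active at $t$, equality holds at $\beta=\alpha a_k$, because $P_v(\alpha,\alpha a_k)\le\alpha b_k$. This $\beta$ is in range. Taking $t=h_v(\boldsymbol s)$ gives (4).

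For a given $\beta$, choose $\boldsymbol s$ attaining $H_v(\beta)$. Every $A_u(\beta;\boldsymbol s)$ then vanishes, so (4) gives $r_v(\alpha,\beta)\ge A_v(\alpha;\boldsymbol s)\ge0$.

Submodularity need only be checked for $P_v$. Let $\alpha\le\alpha'$ and $\beta\le\beta'$, and let $t,t'$ attain $P_v(\alpha,\beta)$ and $P_v(\alpha',\beta')$. If $t\le t'$, use $t$ at $(\alpha,\beta')$ and $t'$ at $(\alpha',\beta)$. The sum increases by $(\beta'-\beta)(t'-t)\ge0$. If $t>t'$, make the opposite choice. The sum increases by $(\alpha'-\alpha)(g_v(t)-g_v(t'))\ge0$. □

We next merge labels. Put $\varepsilon=1/(d+1)$ and $\nu=\lceil\log_2(2DU^{2d}/\delta)\rceil$. For a non-root node $v$, split the range of $\alpha$ at the break-points of $M_v$. Subdivide each resulting interval $[q,q']$ at the points $q+\sigma(q'-q)$ and $q'-\sigma(q'-q)$, for

$$\sigma\in\{2^{-j}(1+i\varepsilon):\ 2\le j\le\nu,\ 0\le i\le d+1\}.$$

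The closed intervals between consecutive points are the *cells* of $v$. They form an ordered set $\Pi_v$ of size $O(n_vd\nu)$. The root has the single cell $[1,1]$.

**Observation 3.5.** If $\alpha,\alpha'$ lie in one cell of $v$, then for every $\boldsymbol s$,
$$A_v(\alpha;\boldsymbol s)\le(1+\varepsilon)A_v(\alpha';\boldsymbol s)+\delta.$$

*Proof:* The claim is trivial at the root. Elsewhere $A_v(\cdot\,;\boldsymbol s)$ is affine and non-negative on $[q,q']$, with some slope $\zeta$ satisfying $|\zeta|\le2D$. A cell containing $q$ or $q'$ has length at most $2^{-\nu}U^{2d}$, so the function varies on it by at most $\delta$. Any other cell has length at most $\varepsilon\,\mathrm{dist}(\alpha',\{q,q'\})$. Non-negativity at $q$ and $q'$ gives $|\zeta|\,\mathrm{dist}(\alpha',\{q,q'\})\le A_v(\alpha';\boldsymbol s)$, and the claim follows. □

The merged model is as follows. An internal node $v$ takes as its label a cell $J_v$ of the common refinement of its children's partitions. There are $O(n_vd\nu)$ such labels. A leaf $u$ has the label $J_u=1-s_u$. Let $I_v$ be the cell of $\Pi_v$ that contains the label of the parent of $v$, and let $I_{\rm root}=[1,1]$. Define

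$$\rho_v(I,J)=\min_{\alpha\in I,\ \beta\in J}r_v(\alpha,\beta)\ \text{ at internal nodes},\qquad \rho_u(I,1-s_u)=\min_{\alpha\in I}A_u(\alpha;s_u)\ \text{ at leaves}.$$

Let $\bar A(\boldsymbol s)$ be the minimum of $\sum_v\rho_v(I_v,J_v)$ over the labels of the internal nodes.

**Lemma 3.6.** Each array $\rho_v$ is non-negative and submodular. Its entries are $O(\ell)$-bit rationals, each computable in $\ell^{O(1)}$ time. If the tree has $N_c$ nodes, then

$$\bar A(\boldsymbol s)\le A_{\rm root}(1;\boldsymbol s)\le3\big(\bar A(\boldsymbol s)+N_c\delta\big).\tag{5}$$

*Proof:* Non-negativity follows from (3) and Proposition 3.4. For submodularity let $I<I'$ and $J<J'$. Take minimizers $(\alpha,\beta')\in I\times J'$ and $(\alpha',\beta)\in I'\times J$. Then $\alpha\le\alpha'$ and $\beta\le\beta'$, so

$$\rho_v(I,J)+\rho_v(I',J')\le r_v(\alpha,\beta)+r_v(\alpha',\beta')\le\rho_v(I,J')+\rho_v(I',J).$$

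The same argument applies at a leaf, where the only mixed term of $A_u$ is $-\alpha w_uJ_u$.

A leaf entry is the minimum of an affine function on an interval. At an internal node, $M_v$ is affine on $I$ and $H_v$ is affine on $J$. Since $P_v$ is positively homogeneous, $r_v$ is affine along rays from the origin within $I\times J$. Its minimum is therefore attained on a side of the rectangle. On each side it is convex and piecewise linear, with kinks only where $\beta=a_k\alpha$. A binary search over $k$ finds the minimum, and each evaluation of $P_v$ takes one further binary search. The result is a constant-size expression in $O(\ell)$-bit numbers.

For (5), fix $\boldsymbol s$. Let $\bar A_v(I)$ be the minimum of the terms in the subtree of $v$, given $I_v=I$. Suppose this subtree has $N_v$ nodes and height $\eta$. We show by induction that, for all $\alpha\in I$,

$$\bar A_v(I)\le A_v(\alpha;\boldsymbol s)\le(1+\varepsilon)^{\eta+1}\big(\bar A_v(I)+N_v\delta\big).$$

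At a leaf this follows from Observation 3.5. At an internal node, the left inequality follows by choosing a label that contains an optimal $\beta$ in (4).

For the right inequality, let $J$ attain $\bar A_v(I)$ and let $(\alpha',\beta)$ attain $\rho_v(I,J)$. Then $\beta\in I_u$ for each child $u$. Observation 3.5, equation (4) and the induction hypothesis give

$$\begin{aligned}A_v(\alpha;\boldsymbol s)&\le(1+\varepsilon)\Big(\rho_v(I,J)+\sum_uA_u(\beta;\boldsymbol s)\Big)+\delta\\&\le(1+\varepsilon)^{\eta+1}\Big(\rho_v(I,J)+\sum_u\big(\bar A_u(I_u)+N_u\delta\big)+\delta\Big).\end{aligned}$$

This is the claimed bound. Finally, $(1+\varepsilon)^{d+1}<3$. □

Writing out $\rho_v$ would take quadratic time. The next lemma avoids this.

**Lemma 3.7.** Let $\rho$ be a submodular $m\times m'$ array with entries in $[0,Z]$, where $Z\ge2\delta$. There is a cut form $\tilde\rho$ in the thresholds $[i\ge k]$ and $[j\ge k]$ such that

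$$\tilde\rho(i,j)\le\rho(i,j)\le2\tilde\rho(i,j)+(m+1)\delta.$$

It has $O((m+m')\log(Z/\delta))$ terms, and its coefficients are multiples of $\delta$. It can be found with $O((m+m')\log(Z/\delta)\log(m+m'))$ evaluations of $\rho$ and arithmetic operations.

*Proof:* Subtract the row minima, and then the column minima of what remains. This gives $\rho(i,j)=\rho^0(i,j)+a(i)+b(j)$, where all three parts are non-negative and $\rho^0$ has a zero in every row and column. Leftmost minimizers in a submodular array are monotone, so divide and conquer finds these minima within the stated bound.

Put $\nabla_k(j)=\rho^0(k+1,j)-\rho^0(k,j)$, which is non-increasing in $j$. Fix a column $j$ and a row $i_0$ with $\rho^0(i_0,j)=0$. We claim that $\nabla_k(j)\ge0$ for $k\ge i_0$. Choose $j'$ with $\rho^0(k,j')=0$.

- If $j'\ge j$, then $\nabla_k(j)\ge\nabla_k(j')\ge0$.
- If $j'<j$, then $\rho^0(i_0,j')+\rho^0(k,j)\le\rho^0(i_0,j)+\rho^0(k,j')=0$. So $\rho^0(k,j)=0$, and again $\nabla_k(j)\ge0$.

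Reversing both orders shows that $\nabla_k(j)\le0$ for $k<i_0$. Telescoping from $i_0$ now gives

$$\rho^0(i,j)=\sum_{k=1}^{m-1}\Big([i>k]\,\nabla_k^+(j)+[i\le k]\,\nabla_k^-(j)\Big),\tag{6}$$

where $\nabla_k^\pm=\max\{\pm\nabla_k,0\}$.

Round the values of $a$, $b$ and $\nabla_k^\pm$ down to the set $\{0,\delta,2\delta,4\delta,\dots\}$. Each value is at most twice its rounding plus $\delta$, and $m+1$ values contribute to each entry. This proves the inequalities.

The rounded $\nabla_k^+$ is non-increasing, so it is a non-negative combination of $O(\log(Z/\delta))$ indicators $[j<j_0]$. Likewise the rounded $\nabla_k^-$ is such a combination of indicators $[j\ge j_0]$. Binary search locates the steps. The resulting products in (6) are cut terms. So are the terms for $a$ and $b$, since $[i=k]=[i\ge k](1-[i\ge k+1])$. □

We now return to the sum over all trees.

**Proposition 3.8.** For a suitable $\delta$ independent of $\boldsymbol x$, we can construct in time $N\ell^{O(1)}$ a cut form $Q(\boldsymbol s,\boldsymbol z)$ such that $G(\boldsymbol s)=\min_{\boldsymbol z}Q(\boldsymbol s,\boldsymbol z)$ satisfies

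$$G(\boldsymbol s)\le R(\boldsymbol s)\le6G(\boldsymbol s)+\tfrac1{20}\qquad\text{for all }\boldsymbol s.$$

It has $O(Nd^2\ell^2)$ terms, and its finite coefficients are $O(\ell)$-bit multiples of $\delta$.

*Proof:* Encode each internal label by variables $z_k=[J_v\ge k]$, and enforce their order by terms $\infty\cdot z_{k+1}(1-z_k)$. The cell $I_v$ is a non-decreasing function of the parent's label, so its thresholds are among these variables. The only threshold of a leaf label is $1-s_u$.

Apply Lemma 3.7 to each $\rho_v$, with $Z=2^{O(\ell)}$, and add the results. This gives a cut form in $(\boldsymbol 1-\boldsymbol s,\boldsymbol z)$, and hence one in $(\boldsymbol s,\boldsymbol 1-\boldsymbol z)$. For a complemented tree, run the same construction on the bits $1-s_u$ with the vector $-\boldsymbol x$. Its residual is the same function.

Since $\sum_vn_v\le N(d+1)$, the arrays have $O(Nd^2\nu)$ rows and columns in total. Lemmas 3.6 and 3.7 give $G\le R\le6G+O(Nd^2\nu\delta)$. As $\nu=O(\ell+\log(1/\delta))$, a choice $1/\delta=(N\ell)^{O(1)}$ makes the last term at most $1/20$. Then $\nu=O(\ell)$, and the size and time bounds follow. □

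Iterating this construction gives an exact minimizer.

**Theorem 3.9.** Let $E$ be an energy of the form (2), with size $N$, depth $d$ and integer data bounded by $U$. A minimizer of $E$ can be found deterministically using $O(\ell)$ maximum flows and $N\ell^{O(1)}$ further time. Each flow network has $O(Nd^2\ell^2)$ arcs with $O(\ell)$-bit capacities. The total time is

$$N^{1+o(1)}(d\log U)^{O(1)}.$$

*Proof:* We increase the lower bound

$$\mathcal L(\boldsymbol x)=\min_{\boldsymbol y}\{E^0(\boldsymbol y)+\boldsymbol x\cdot\boldsymbol s(\boldsymbol y)\}+\mu(\boldsymbol x)\ \le\ \min E,$$

starting from $\boldsymbol x=\boldsymbol 0$.

*One round.* Write $E^0(\boldsymbol y)+\boldsymbol x\cdot\boldsymbol s(\boldsymbol y)=e_0+Q^0(\boldsymbol y)$, where $Q^0$ is a cut form whose coefficients are multiples of $\delta$. Build $Q$ by Proposition 3.8. Join each $s_u$ to $y_{i(u)}$ by infinite arcs in both directions. In the computation, any capacity above the sum of the finite ones can stand for infinity.

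Compute a maximum flow whose values are multiples of $\delta$, and let $\hat{\boldsymbol y}$ be the assignment given by a minimum cut. Let $x'_u$ be the net flow from $y_{i(u)}$ to $s_u$. Let $V_0$ and $V$ be the flow leaving the source along arcs of $Q^0$ and of $Q$, respectively. Then
$$V_0+V=Q^0(\hat{\boldsymbol y})+G(\boldsymbol s(\hat{\boldsymbol y})).$$
The round ends by replacing $\boldsymbol x$ with $\boldsymbol x+\boldsymbol x'$.

*Progress.* An arc with capacity $\kappa$ and flow $\varphi$ satisfies $\kappa z(1-z')\ge\varphi(z-z')$. Sum this over the arcs of each cut form and use flow conservation. For all $\boldsymbol y$ and $\boldsymbol s$ we obtain

$$Q^0(\boldsymbol y)\ge V_0-\boldsymbol x'\cdot\boldsymbol s(\boldsymbol y),\qquad R(\boldsymbol s)\ge G(\boldsymbol s)\ge V+\boldsymbol x'\cdot\boldsymbol s.$$

Thus $\mathcal L(\boldsymbol x+\boldsymbol x')\ge e_0+V_0+\mu(\boldsymbol x)+V$. Writing $R^0=Q^0-\min Q^0$, this says

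$$\mathcal L(\boldsymbol x+\boldsymbol x')-\mathcal L(\boldsymbol x)\ge R^0(\hat{\boldsymbol y})+G(\boldsymbol s(\hat{\boldsymbol y}))\ge0.\tag{7}$$

We also have $E(\hat{\boldsymbol y})-\mathcal L(\boldsymbol x)=R^0(\hat{\boldsymbol y})+R(\boldsymbol s(\hat{\boldsymbol y}))$. By Proposition 3.8,

$$E(\hat{\boldsymbol y})-\mathcal L(\boldsymbol x)\le6\big(\mathcal L(\boldsymbol x+\boldsymbol x')-\mathcal L(\boldsymbol x)\big)+\tfrac1{20}.\tag{8}$$

*Size of the iterates.* By (7), every iterate has $\mathcal L(\boldsymbol x)\ge\mathcal L(\boldsymbol 0)\ge-2D$. Let $\boldsymbol e_u$ be a unit vector. Substituting $(\boldsymbol y,\boldsymbol s)=(\boldsymbol 0,\boldsymbol e_u)$ in the two minima gives $\mathcal L(\boldsymbol x)\le2D-x_u$. Substituting $(\boldsymbol 1,\boldsymbol 1-\boldsymbol e_u)$ gives $\mathcal L(\boldsymbol x)\le2D+x_u$. So the entries of $\boldsymbol x$ remain multiples of $\delta$ in $[-4D,4D]$, as we assumed.

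*Termination.* Let $\gamma=\min E-\mathcal L(\boldsymbol x)$, and let $\gamma'$ be its value after the round. Initially $\gamma\le4D$. Inequality (8) gives $\gamma\le6(\gamma-\gamma')+\frac1{20}$, that is,

$$\gamma'-\tfrac1{20}\le\tfrac56\big(\gamma-\tfrac1{20}\big).$$

After $\lceil\log_{6/5}(80D)\rceil=O(\ell)$ rounds we have $\gamma\le\frac1{10}$. In the following round, (8) gives $E(\hat{\boldsymbol y})-\min E\le\frac6{10}+\frac1{20}<1$. Since $E$ is integer-valued, $\hat{\boldsymbol y}$ is optimal. The total time follows from [9, 22]. □

### 3.3 Relationship to Pairwise MRFs and Shared Networks

At depth one, a single cut form represents the potential exactly, and its size is polynomial in $N$ whatever the coefficients [11]. This fails for nested potentials. The proof is a dimension argument of the kind used in [4, 16].

**Proposition 3.10.** There is a nested potential with rational data, depth $d$ and size $O(d)$ such that any cut form $Q$ with $\psi(\boldsymbol y)=\min_{\boldsymbol z}Q(\boldsymbol y,\boldsymbol z)+\mathrm{const}$ has at least $2^d$ terms.

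*Proof:* For $\boldsymbol a\in(0,1)^d$, put $\psi_0=y_0$ and

$$\psi_j=g_j(\psi_{j-1}+2^{j-1}y_j),\qquad g_j(t)=\min\{t,\ a_jt+(1-a_j)2^{j-1}\}.$$

By induction $0\le\psi_j\le2^j$. Hence $\psi_j=\psi_{j-1}$ if $y_j=0$, and $\psi_j=2^{j-1}+a_j\psi_{j-1}$ if $y_j=1$. Changing $y_0$ from $0$ to $1$ therefore increases $\psi_d$ by $\prod_ja_j^{y_j}$.

Suppose $Q$ has $m<2^d$ terms. Each value of $\min_{\boldsymbol z}Q$ is the sum of a subset of its finite coefficients. So the vector of all $2^d$ products lies in the column span of a $\{0,\pm1\}$ matrix with at most $m$ columns. There are finitely many such spans. Each is a proper subspace, and so forces a non-zero multilinear polynomial to vanish at $\boldsymbol a$. Some rational $\boldsymbol a$ avoids the zeros of all these polynomials. □

This argument gives no polynomial bound on the bit length of $\boldsymbol a$. It rules out polynomial-size constructions whose size is independent of the coefficients.

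The tree structure also matters. The *orthogonal vectors hypothesis* concerns two lists of $n$ vectors in $\{0,1\}^e$, where $e=\lceil\log^2n\rceil$. It states that for no $\gamma>0$ can one decide in time $O(n^{2-\gamma})$ whether the lists contain an orthogonal pair. It follows from the strong exponential time hypothesis [24].

**Proposition 3.11.** Suppose that internal nodes may have several parents, and that $N$ also counts the parent–child links. Under the orthogonal vectors hypothesis, no algorithm minimizes (2) in time $N^{2-\gamma}(\log U)^{O(1)}$ for a fixed $\gamma>0$, even at depth two.

*Proof:* Let the lists be $\boldsymbol p_1,\dots,\boldsymbol p_n$ and $\boldsymbol q_1,\dots,\boldsymbol q_n$, and put $\boldsymbol p_0=\boldsymbol 0$. Polynomially large unary and pairwise penalties force $1=y_1\ge\dots\ge y_n$. An assignment is then determined by $i=\sum_ky_k$.

Using identity envelopes and non-negative weights, create shared nodes

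$$T_0=\sum_ky_k=i,\qquad T_l=\sum_k(1+p_{k,l}-p_{k-1,l})\,y_k=i+p_{i,l}\quad(1\le l\le e).$$

Root $j$ adds the $T_l$ with $q_{j,l}=1$ and $e+1-\|\boldsymbol q_j\|_1$ copies of $T_0$. Its input is $h_{ij}=(e+1)i+\boldsymbol p_i\cdot\boldsymbol q_j$. This is divisible by $e+1$ exactly when the pair is orthogonal.

Let $X=(e+1)(n+1)$. All roots use the same envelope, which interpolates
$$g(t)=2Xt-t^2-[\,e+1\text{ divides }t\,],\qquad t=0,\dots,X.$$
The first differences are non-negative and the second differences are non-positive, so $g$ is a monotone envelope.

The numbers $S(i)=\sum_j(2Xh_{ij}-h_{ij}^2)$, with $S(0)=0$, can all be computed in time $O(ne^2)$ from $\sum_j\boldsymbol q_j$ and $\sum_j\boldsymbol q_j\boldsymbol q_j^T$. Add the unary terms $(S(k-1)-S(k))y_k$. The energy of assignment $i$ is now minus the number of $\boldsymbol q_j$ orthogonal to $\boldsymbol p_i$. Since $N=O(ne)$ and $U=n^{O(1)}$, the claim follows. □

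## 4 Learning the Lower Linear Envelope

We now learn the outermost envelope, with no restriction on the number or position of its break-points.

### 4.1 Max-margin Learning

Training example $t\in\{1,\dots,T\}$ has ground truth $\boldsymbol y_t$ and energy

$$E_t(\boldsymbol y;\boldsymbol\theta,g)=\boldsymbol\theta^T\phi_t(\boldsymbol y)+\sum_{c\in\mathcal C_t}g(h_c(\boldsymbol y)).$$

Here $\boldsymbol\theta\ge\boldsymbol 0$, each coordinate of $\phi_t$ is a submodular pairwise energy, and $g$ is a monotone envelope. Each $h_c$ is a fixed nested potential with values in $[0,1]$. All data are rational.

The model of [11] has $h_c(\boldsymbol y)=\sum_iw^c_iy_i$. In that case the extra unary feature $-\sum_ch_c$ accounts for non-monotone envelopes. Other unary features may be included with both signs.

Let $\Delta$ be the normalized Hamming loss, and let $\mathrm{Lip}(g)$ be the largest slope of $g$ on $[0,1]$. For $C>0$ we minimize the margin-rescaled objective [8, 19]

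$$\mathcal J(\boldsymbol\theta,g)=\tfrac12\|\boldsymbol\theta\|^2+\tfrac12\mathrm{Lip}(g)^2+\frac CT\sum_t\max_{\boldsymbol y}\big\{\Delta(\boldsymbol y,\boldsymbol y_t)+E_t(\boldsymbol y_t;\boldsymbol\theta,g)-E_t(\boldsymbol y;\boldsymbol\theta,g)\big\}.\tag{9}$$

The penalty on $g$ differs from the Euclidean penalties in [11], which are defined in terms of a fixed grid.

### 4.2 Transforming to a Convex Problem

The non-convexity in (9) comes from the ground-truth energy, which is concave in the coefficients of the lines. We remove it by giving each observed value its own line.

Let $\tau_1,\dots,\tau_M$ be the distinct values of $h_c(\boldsymbol y_t)$ over all examples $t$ and cliques $c\in\mathcal C_t$. Put $B=C+1$. Let $\Omega$ be the polytope of points $\boldsymbol\omega=(\boldsymbol\theta,\lambda,\boldsymbol a,\boldsymbol b)$ with

$$0\le\theta_i\le B,\qquad0\le a_j\le\lambda\le B,\qquad0\le b_j\le B\quad(1\le j\le M).$$

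Write $g_{\boldsymbol\omega}(\tau)=\min_j\{a_j\tau+b_j\}$. Define $\hat{\mathcal J}(\boldsymbol\omega)$ from $\mathcal J(\boldsymbol\theta,g_{\boldsymbol\omega})$ by two substitutions:

- replace $\mathrm{Lip}(g_{\boldsymbol\omega})$ by $\lambda$;
- in the ground-truth energy only, replace each $g_{\boldsymbol\omega}(\tau_j)$ by $a_j\tau_j+b_j$.

**Proposition 4.1.** The function $\hat{\mathcal J}$ is convex. If $\boldsymbol\omega$ minimizes it over $\Omega$, then $(\boldsymbol\theta,g_{\boldsymbol\omega})$ minimizes $\mathcal J$ over all $\boldsymbol\theta\ge\boldsymbol 0$ and all monotone envelopes.

*Proof:* Every remaining occurrence of $g_{\boldsymbol\omega}$ has a minus sign. The loss is therefore a maximum of affine functions of $\boldsymbol\omega$, which proves convexity. Neither substitution decreases the objective, so $\hat{\mathcal J}(\boldsymbol\omega)\ge\mathcal J(\boldsymbol\theta,g_{\boldsymbol\omega})$.

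Conversely, take any $(\boldsymbol\theta,g)$ with $\mathcal J(\boldsymbol\theta,g)\le\mathcal J(\boldsymbol 0,0)=C$. The loss is non-negative, so $\|\boldsymbol\theta\|$ and $\lambda=\mathrm{Lip}(g)$ are at most $\sqrt{2C}\le B$. Adding a constant to $g$ does not change (9), so assume $g(0)=0$.

Let $a_j\tau+b_j$ agree with $g$ on a non-degenerate subinterval of $[0,1]$ containing $\tau_j$. Then $0\le a_j\le\lambda$ and $0\le b_j\le g(\tau_j)\le\lambda$, so $\boldsymbol\omega\in\Omega$. The substituted ground-truth energies equal those under $g$. By concavity $g_{\boldsymbol\omega}\ge g$, so no competing energy decreases. Hence $\hat{\mathcal J}(\boldsymbol\omega)\le\mathcal J(\boldsymbol\theta,g)$. □

We use three standard facts.

1. Given a separation oracle and inner and outer radii, a linear function can be optimized over a convex body to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$ [10, Chapter 4].
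2. Given a separation oracle, a linear function can be optimized exactly in polynomial time over a polyhedron whose inequalities each have polynomial encoding length [10, Theorem 6.4.9].
3. An explicit rational convex quadratic program that has an optimum has one of polynomial encoding length [15].

**Theorem 4.2.** An exact global minimizer of (9) can be computed in polynomial time. Its envelope has at most $M$ linear functions.

*Proof:* Write $\hat{\mathcal J}(\boldsymbol\omega)=\frac12\|\boldsymbol\pi\|^2+\Phi(\boldsymbol\omega)$, where $\boldsymbol\pi=(\boldsymbol\theta,\lambda)$. The function $\Phi$ is a maximum of finitely many affine functions, each of polynomial encoding length. The Hamming loss is unary. So at any rational $\boldsymbol\omega\in\Omega$, we can find an affine function attaining the maximum with $T$ applications of Theorem 3.9. This gives separation oracles for the epigraphs of $\Phi$ and $\hat{\mathcal J}$ over $\Omega$.

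Let $\boldsymbol\omega^\star$ be optimal. Strong convexity in $\boldsymbol\pi$ gives

$$\hat{\mathcal J}(\boldsymbol\omega)-\hat{\mathcal J}(\boldsymbol\omega^\star)\ge\tfrac12\|\boldsymbol\pi-\boldsymbol\pi^\star\|^2\qquad(\boldsymbol\omega\in\Omega).\tag{10}$$

By Carathéodory's theorem, the optimality condition at $\boldsymbol\omega^\star$ needs at most $\dim\Omega+1$ active affine pieces of $\Phi$. Thus $\boldsymbol\omega^\star$ also solves the explicit quadratic program that keeps only those pieces. All optima of that program have the same $\boldsymbol\pi$. By fact 3, $\boldsymbol\pi^\star$ has polynomial encoding length.

Apply fact 1 to the epigraph of $\hat{\mathcal J}$ over $\Omega$, truncated from above. By (10), this approximates $\boldsymbol\pi^\star$ to any polynomial number of bits. Continued fractions then recover it exactly. With $\boldsymbol\pi=\boldsymbol\pi^\star$ fixed, minimizing $\Phi$ is a linear program, which fact 2 solves. Proposition 4.1 completes the proof. □

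## 5 Discussion

Lower linear envelopes can be nested to any depth at a cost that is almost linear in the size of the model and polynomial in the depth. For depth and bit length $N^{o(1)}$, this is optimal up to a factor $N^{o(1)}$, since the input must be read. Proposition 3.11 shows, conditionally, that the bound does not extend to shared sub-expressions.

The results are theoretical. We have not implemented the algorithms, and their logarithmic factors are substantial. The inference bound is weakly polynomial and assumes a pairwise base energy. We do not know whether the dependence on depth can be removed beyond its effect on bit length. Theorem 4.2 keeps the inner envelopes and the weights fixed, and learning all levels jointly remains open.
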